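# Count Pairs, Then Exchange: A Short Proof of the Regret Bound for Test-Time Feature Acquisition

Claude

*Autonomous unpublished manuscript*

## Abstract

When measurements are costly, a model must choose which ones to acquire before it sees their values. In a linear model with Gumbel noise, Jain, Bleistein, Deplancke and Bunne (2026) bound the regret of the greedy Bayesian policy against a greedy oracle that sees every value. We give a short, self-contained proof of their theorem. It compares both policies with one set, the views that are best on average given the latent state, and uses three elementary lemmas. It needs neither a pathwise analysis of estimation errors nor the distribution of the full ranking. The proof gives a smaller leading term and explicit constants. It covers policies that are greedy for the true loss as well as those that are greedy for its diagonal proxy.

## 1 Introduction

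A pretrained encoder can combine many views of an instance, but a limited budget may pay for only a few. Jain et al. (2026) propose to acquire views one at a time so as to recover the representation that all the views would produce. An oracle can inspect each view before selecting it, whereas a deployed policy knows only what it has already acquired. This leads to the question behind their main theorem: *how much representation error does a greedy policy incur because it cannot see the remaining views?*

Their Theorem 3.5 answers this question for a linear encoder and views coupled by a discrete latent state. Its proof, the only one we know of, uses a pathwise decomposition, a proposition on a proxy regret, and five technical lemmas. It follows the rank of each acquired view among the remaining ones, bounds those ranks by sequential Plackett–Luce sampling, and estimates the moments of the largest prediction error at every step (see Related Work in §B).

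We instead compare both policies with the set $S$ of views that are best on average in the true state. If noise pushes $k$ views of $S$ out of the top positions, it inverts at least $k^2$ pairs, so comparisons between two views suffice to control the noise. If a policy that has learned the state leaves $S$, a single exchange shows that it loses little. One application of Hölder's inequality then bounds the regret.

**Contributions.**

1. We prove Theorem 3.5 of Jain et al. from three lemmas, each proved in a paragraph. The proof also removes the weights $\min(t,d-i+1)$ from the leading term.
2. The source defines its policies through the true loss, but its proofs treat policies that are greedy for a proxy. Our argument covers both.
3. We give a value for the unspecified constant $C'$. For the proxy policies, one further estimate reduces it to $12$ times the isometry constant times the energy scale of one view.

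## 2 Representation Recovery as a Sequential Selection Problem

**Setup.** Let $x\in\mathbb R^d$ be a random vector of views, and let $W$ be a fixed matrix with nonzero columns $w_1,\dots,w_d$. The *energies* are $E_j:=\|w_j\|^2x_j^2$ and the *interactions* are $C_{jk}:=w_j^\top w_k\,x_jx_k$. For $A\subseteq[d]$, write
$$E(A):=\sum_{j\in A}E_j,\qquad Q(A):=\sum_{j,k\in A,\ j\ne k}C_{jk}.$$

**Objective.** Acquiring the set $P$ leaves the error
$$\mathcal L(P):=\Big\|\sum_{j\notin P}w_jx_j\Big\|^2=E(P^c)+Q(P^c).$$
For $\theta\in\{0,1\}$, put $\mathcal L_\theta(P):=E(P^c)+\theta Q(P^c)$. Thus $\mathcal L_1$ is the true loss and $\mathcal L_0$ is the proxy.

**Oracle and test-time policies.** Both policies start from the empty set. At step $s=0,1,\dots$, the oracle adds a view $k\notin P_s^\star$ that minimizes $\mathcal L_\theta(P_s^\star\cup\{k\})$. The test-time policy adds a view $k\notin\widehat P_s$ that minimizes
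$$\mathbb E\big[\mathcal L_\theta(\widehat P_s\cup\{k\})\mid\mathcal F_s\big].$$
Here $\mathcal F_s$ records its first $s$ acquisitions, their values, and any independent randomness used to break ties.

The definitions of Jain et al. correspond to $\theta=1$ and their proofs to $\theta=0$. In both cases the regret is measured in the true loss:
$$\mathcal R_t:=\mathbb E\big[\mathcal L(\widehat P_t)-\mathcal L(P_t^\star)\big].$$

## 3 Theoretical Guarantees

We use the two assumptions of Jain et al. The first describes the data.

**Assumption 3.1 (Gumbel latent correlation model).** A latent state $Z$ equals $z_m$ with probability $p_m>0$, for $m\in[M]$, and $\log x_j=\eta_j+\beta_jZ+\varepsilon_j$. The numbers $\eta_j,\beta_j$ are fixed. The $\varepsilon_j$ are i.i.d. $\mathrm{Gumbel}(0,\sigma)$ and independent of $Z$, with $0<\sigma<1/4$. The utilities $u_j^{(m)}:=2\log\|w_j\|+2\eta_j+2\beta_jz_m$ have separation
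$$\gamma:=\min_m\min_{j\ne k}\big|u_j^{(m)}-u_k^{(m)}\big|>0.$$

In state $m$ we have $E_j=e^{u_j^{(m)}}\xi_j^{-2\sigma}$, where the $\xi_j:=e^{-\varepsilon_j/\sigma}$ are independent standard exponentials. Energies therefore have finite moments of every positive order below $1/(2\sigma)$, including order two.

The event that the test-time policy acquires a given sequence of indices involves no view outside that sequence. Since the views are independent given $Z$, we obtain the following fact.

> **(F)** Given $\mathcal F_s$ and $Z=z_m$, the views outside $\widehat P_s$ are independent and have their state-$m$ laws.

### 3.1 Comparison with the Best Views of the Latent State

Define the mean energy and the mean absolute interaction of view $j$ in the true state by
$$\mu_j:=\mathbb E[E_j\mid Z],\qquad I_j:=\sum_{k\ne j}\mathbb E\big[|C_{jk}|\mid Z\big].$$
In state $m$, $\mu_j$ is proportional to $e^{u_j^{(m)}}$. Any two of the $\mu_j$ thus differ by a factor of at least $e^\gamma$.

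Fix a budget $t$. Let $S$ index the $t$ largest means $\mu_j$, and let $T$ index the $t$ largest energies $E_j$. The first lemma says that these sets are close.

**Lemma 3.2 (Inversions).** With $\rho_\star:=1-e^{-\gamma/(2\sigma)}$,
$$\mathbb E|T\setminus S|\le\frac{2\sigma}{\gamma}\le\frac1{e^{\rho_\star}-1}.$$

The second lemma bounds the time spent learning $Z$. Let $f_{j,m}$ be the density of $\log x_j$ in state $m$, and let $p_{\min}:=\min_mp_m$. For $\lambda>0$, the constants of the source are
$$R_{\max}:=\max_{j,m,m'}e^{2\beta_j(z_m-z_{m'})},\qquad \varepsilon_\gamma:=\frac{e^\gamma-1}{R_{\max}+e^\gamma-1},$$
$$C_\lambda:=(M-1)\Big(\frac{1-\varepsilon_\gamma}{\varepsilon_\gamma p_{\min}}\Big)^\lambda,\qquad \rho_\lambda:=\max_j\max_{m\ne m'}\int f_{j,m}^{1-\lambda}f_{j,m'}^{\lambda}.$$
The fraction $C_\lambda/(1-\rho_\lambda)$ stands for the series $C_\lambda\sum_{s\ge0}\rho_\lambda^s$ from which it arises. It is $0$ if $M=1$. Otherwise it is $+\infty$ when $\rho_\lambda\ge1$, which by Jensen's inequality includes every $\lambda\ge1$.

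Let $\alpha_m(s):=\mathbb P(Z=z_m\mid\mathcal F_s)$. Let $O_s$ be the posterior odds against the true state, so that $O_s=(1-\alpha_m(s))/\alpha_m(s)$ on $\{Z=z_m\}$. Call step $s$ *confident* if
$$R_{\max}O_s\le\tfrac12(e^\gamma-1),$$
and *uncertain* otherwise.

**Lemma 3.3 (Uncertain steps).** The number $V$ of uncertain steps satisfies $\mathbb EV\le C_\lambda/(1-\rho_\lambda)$.

At a confident step, only the interactions can draw the policy away from $S$.

**Lemma 3.4 (Exchange).** Suppose that at a confident step the test-time policy acquires $b\notin S$ while $g\in S$ is available. Then
$$\mu_g-\mu_b\le2\theta(e^\gamma+1)(I_g+I_b).$$
In particular, this never happens when $\theta=0$.

### 3.2 Regret Bounds

The second assumption limits the interactions.

**Assumption 3.5 (Near isometry).** Let $H$ be the Gram matrix of the unit vectors $w_j/\|w_j\|$, minus the identity. For some $C,p_{\rm eff}>0$, every $n\times n$ principal submatrix of $H$ has operator norm at most
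$$\delta(n):=C\Big(\sqrt{n/p_{\rm eff}}+n/p_{\rm eff}\Big).$$

Set
$$D_t:=\min\Big\{t,\ d-t,\ \frac{C_\lambda}{1-\rho_\lambda}+\frac1{e^{\rho_\star}-1}\Big\},\qquad N_t:=d-t+D_t.$$
We measure the energy scale of a single view by $\kappa:=\max_{j,m}\mathbb E[E_j^2\mid Z=z_m]^{1/2}$.

**Proof outline.** (i) Up to interactions, Lemma 3.4 charges the regret to the energy of one random set. (ii) By Lemmas 3.2 and 3.3 this set has expected size at most $D_t$, so Hölder's inequality bounds its energy. (iii) Near isometry bounds the interactions. Complete proofs are in §C.

**Theorem 3.6 (Theorem 3.5 of Jain et al., with explicit constants).** Suppose that Assumptions 3.1 and 3.5 hold. Let $1<p<1/(2\sigma)$, $q=p/(p-1)$, $\lambda>0$ and $0\le t\le d$. Write $M_{(1)}\ge\dots\ge M_{(d)}$ for the moments $M_j:=\mathbb E[E_j^p]$ in decreasing order. Then
$$\mathcal R_t\le\Big(\sum_{i=1}^dM_{(i)}\min(t,d-i+1)\Big)^{1/p}D_t^{1/q}+C'\Big(\sqrt{\frac{N_t}{p_{\rm eff}}}+\frac{N_t}{p_{\rm eff}}\Big)\sqrt{D_tN_t},\tag{1}$$
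where one may take

- **(a)** $C'=10\,C\kappa\,e^\gamma(1-e^{-\gamma/2})^{-2}$ for either value of $\theta$;
- **(b)** $C'=12\,C\kappa$ for $\theta=0$.

Part (a) already gives the published statement. We deduce it from the stronger bound
$$\mathcal R_t\le\Big(\sum_{j=1}^dM_j\Big)^{1/p}D_t^{1/q}+\frac{5e^\gamma\kappa\,\delta(2)}{(1-e^{-\gamma/2})^2}.\tag{2}$$
This bound uses near isometry only for pairs. It also holds when the oracle is replaced by the best set of $t$ views in hindsight.

Part (b) shows that, for the policies analyzed in the original proof, $C'$ need depend only on $C$ and the energy scale. The examples in §D show that the dependence on scale is necessary, and that no constant depending only on $C$ and $\kappa$ works for $\theta=1$.

## 4 Conclusion

The two summands in $D_t$ bound two separate counts: the views that noise moves across the budget cutoff, and the steps at which the latent state is still in doubt. Passing through the set $S$ lets us estimate each count directly. An exchange argument and Hölder's inequality turn these counts into the regret bound.

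# Appendix

## A Impact and Limitations

Like the original theorem, our result concerns idealized greedy policies in a linear model. It gives no guarantee for the reinforcement-learning algorithm of Jain et al. The constant in part (a) grows when $\gamma$ is very small or very large. Section D.2 shows that it must involve some parameter besides $C$ and $\kappa$, but we do not claim that our dependence on $\gamma$ is optimal.

## B Related Work

**Feature acquisition.** The model, the theorem and the envelope $D_t$ are due to Jain et al. (2026), and we retain several of their ideas. Lemma 3.3 shortens their posterior concentration argument, which uses the method of Chernoff (1952). The case $\theta=0$ of Lemma 3.4 corresponds to a step in their Technical Lemma 3. They also use Hölder's inequality and express the interactions through $H$. The changes here are the comparison through $S$, the inversion count, the exchange argument with interactions, and the moment estimates in §C.5. Their pathwise decomposition, rank events and moment bound for prediction errors are not needed.

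**Rankings.** The connection between Gumbel noise and Luce's choice model is classical (Yellott, 1977). We use it only for two items. The observation that $k$ exchanged items force $k^2$ discordant pairs appears in the Kendall distance for top lists of Fagin et al. (2003).

**Greedy policies.** Harrison et al. (2012) prove bounded regret for a constrained myopic Bayesian pricing policy, measured against a clairvoyant who knows the state. Our set $S$ plays the role of that clairvoyant. Slivkins et al. (2025) characterize when greedy play succeeds in finite structured bandits. Bounding cross terms through pairwise coherence is standard in sparse approximation (Tropp, 2004).

## C Proofs

### C.1 Proof of Lemma 3.2

Condition on $Z$ and label the views so that $u_1>\dots>u_d$. Then $S=\{1,\dots,t\}$. Put $a:=\gamma/(2\sigma)$. For $i<j$ and $c:=e^{-(u_i-u_j)/(2\sigma)}$,
$$\mathbb P(E_j\ge E_i)=\mathbb P(\xi_j\le c\,\xi_i)=\frac c{1+c}\le e^{-a(j-i)}.$$
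Let $k:=|T\setminus S|=|S\setminus T|$. Each of the $k^2$ pairs $(i,j)\in(S\setminus T)\times(T\setminus S)$ satisfies $i\le t<j$ and $E_j\ge E_i$. Therefore
$$(\mathbb Ek)^2\le\mathbb E[k^2]\le\sum_{i\le t<j}e^{-a(j-i)}\le\sum_{n\ge1}ne^{-an}=\frac1{4\sinh^2(a/2)}\le\frac1{a^2}.$$
Averaging over $Z$ gives the first inequality. The second follows from $\rho_\star=\int_0^ae^{-v}\,dv\le\int_0^a\frac{dv}{1+v}=\log(1+a)$. ∎

### C.2 Proof of Lemma 3.3

We may assume $M\ge2$ and $0<\lambda<1$, since otherwise $V=0$ or the bound is infinite. By Bayes' rule, acquiring view $j$ multiplies $(\alpha_{m'}/\alpha_m)^\lambda$ by $(f_{j,m'}/f_{j,m})^\lambda$ evaluated at $\log x_j$. For $m'\ne m$, this factor has mean at most $\rho_\lambda$ given the past and $Z=z_m$, by (F). Subadditivity of $v\mapsto v^\lambda$ and the weighted AM–GM inequality give
$$\mathbb E[O_s^\lambda]\le\rho_\lambda^s\sum_{m\ne m'}p_m^{1-\lambda}p_{m'}^\lambda\le(M-1)\rho_\lambda^s.$$
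By Markov's inequality, step $s$ is uncertain with probability at most
$$(M-1)\Big(\frac{2R_{\max}}{e^\gamma-1}\Big)^\lambda\rho_\lambda^s\le C_\lambda\rho_\lambda^s,$$
because $R_{\max}/(e^\gamma-1)=(1-\varepsilon_\gamma)/\varepsilon_\gamma$ and $p_{\min}\le1/2$. Sum over $s$. ∎

### C.3 Proof of Lemma 3.4

Let $s$ be the step, and put $\iota:=2\theta(I_g+I_b)$. The excess loss from acquiring $b$ instead of $g$ is
$$\mathcal L_\theta(\widehat P_s\cup\{b\})-\mathcal L_\theta(\widehat P_s\cup\{g\})=E_g-E_b+2\theta\sum_{k\notin\widehat P_s\cup\{g,b\}}(C_{gk}-C_{bk}).$$
Hold the indices fixed, and let $\Delta_m$ be the mean of this expression in state $m$. Only unobserved views appear in it, so (F) and the greedy choice give $\sum_m\alpha_m(s)\Delta_m\le0$.

In the true state, $\Delta_m\ge\mu_g-\mu_b-\iota$. Changing the state multiplies the mean of any product $x_jx_k$, including $j=k$, by at most $R_{\max}$. Hence $\Delta_m\ge-R_{\max}(\mu_b+\iota)$ in every other state. Since the step is confident,
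$$\mu_g-\mu_b-\iota\le R_{\max}O_s(\mu_b+\iota)\le\tfrac12(e^\gamma-1)(\mu_b+\iota).$$
As $g\in S$ and $b\notin S$, we have $(e^\gamma-1)\mu_b\le\mu_g-\mu_b$. Substituting and rearranging gives $\mu_g-\mu_b\le(e^\gamma+1)\iota$. ∎

### C.4 Proof of Theorem 3.6(a)

Both sides of (1) vanish for $t\in\{0,d\}$, so let $0<t<d$. Write $P:=\widehat P_t$, $\mu(A):=\sum_{j\in A}\mu_j$ and
$$J:=\mathbb E\sum_{j\ne k}|C_{jk}|=\mathbb E\sum_jI_j.$$
No set of $t$ views has more energy than $T$, so
$$\mathcal R_t\le\mathbb E[E(T)-E(P)]+J.\tag{3}$$

**Energies.** We find a random set $K$ such that
$$\mathbb E|K|\le D_t,\qquad \mathbb E[E(T)-E(P)]\le\mathbb E[E(K)]+2(e^\gamma+1)J.\tag{4}$$
If $D_t=\min\{t,d-t\}$, take $K=T\setminus P$.

Otherwise, pair the views $b\in P\setminus S$ with the views $g\in S\setminus P$ in order of index. Each $g$ was available when its partner was acquired. Let $K_0$ consist of those $g$ whose partner was acquired at an uncertain step, so that $|K_0|\le V$. Bound $\mu_g-\mu_b$ by $\mu_g$ for these pairs and by Lemma 3.4 for the others. The pairs are disjoint, so
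$$\mu(P^c)-\mu(S^c)\le\mu(K_0)+2(e^\gamma+1)\sum_jI_j.$$
The set $S^c$ is determined by $Z$. The sets $P^c$ and $K_0$ are determined by $Z$ and $\mathcal F_t$, and contain only unobserved views. By (F), we may therefore replace $\mu$ by $E$ after taking expectations:
$$\mathbb E[E(S)-E(P)]\le\mathbb E[E(K_0)]+2(e^\gamma+1)J.$$
Also $E(T)-E(S)\le E(T\setminus S)$. By Lemmas 3.2 and 3.3, the disjoint union $K:=K_0\cup(T\setminus S)$ satisfies (4).

For any random set $K$ with $\mathbb E|K|\le D_t$, Hölder's inequality gives
$$\mathbb E[E(K)]=\mathbb E\sum_jE_j\mathbf 1_{\{j\in K\}}\le\Big(\sum_jM_j\Big)^{1/p}D_t^{1/q}.\tag{5}$$

**Interactions.** Assumption 3.5 gives $|H_{jk}|\le\delta(2)$, so $\mathbb E[|C_{jk}|\mid Z]\le\delta(2)\sqrt{\mu_j\mu_k}$. The largest $\mu_j$ is at most $\kappa$, and the sorted values decrease by factors of at least $e^\gamma$. Thus
$$J\le\delta(2)\,\mathbb E\Big[\Big(\sum_j\sqrt{\mu_j}\Big)^2\Big]\le\frac{\kappa\,\delta(2)}{(1-e^{-\gamma/2})^2}.\tag{6}$$
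Since $2e^\gamma+3\le5e^\gamma$, inequalities (3)–(6) prove (2).

To pass to (1), note that every weight $\min(t,d-i+1)$ is at least $1$. Also $\rho_\star<1$ gives $D_t>1/2$ and $N_t>3/2$, so $\delta(2)\le\frac43\delta(N_t)\le2\delta(N_t)\sqrt{D_tN_t}$. ∎

### C.5 Proof of Theorem 3.6(b)

Let $\theta=0$ and $0<t<d$, so that $P_t^\star=T$. Put
$$P:=\widehat P_t,\quad U:=P^c,\quad n:=d-t,\quad G:=T\setminus P,\quad B:=P\setminus T,\quad k:=|G|=|B|.$$
Some view of $S$ is available at each step $s<t$, so Lemma 3.4 gives $|S\setminus P|=|P\setminus S|\le V$. Hence $k\le\min\{t,\,n,\,|T\setminus S|+V\}$, and $\mathbb Ek\le D_t$. Now
$$\mathcal R_t\le\mathbb E[E(G)]+\mathbb E[Q(U)-Q(T^c)],$$
and (5) bounds the first term.

For the second, let $y_A$ have entries $\sqrt{E_j}\,\mathbf 1_{\{j\in A\}}$, so that $Q(A)=y_A^\top Hy_A$. With $h:=y_G-y_B$, we have $y_{T^c}=y_U-h$ and
$$Q(U)-Q(T^c)=2y_G^\top Hy_U-2y_B^\top Hy_U-h^\top Hh.$$
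All these vectors are supported on $U\cup B$, where $H$ has norm at most $\delta:=\delta(2n)$. The set $B$ holds the $k$ smallest energies in $P$, so $E(B)\le kE(P)/t$. Moreover $G\subseteq U$ and $\|h\|^2\le2E(G)$. By Cauchy–Schwarz, the three terms are at most $2\sqrt{kX_1}$, $2\sqrt{kX_2}$ and $2\sqrt{kX_3}$, where
$$X_1:=\sum_{j\in U}E_j\,(Hy_U)_j^2,\qquad X_2:=\frac{\delta^2E(P)E(U)}t,\qquad X_3:=\delta^2\sum_{j\in U}E_j^2.$$
Each $X_i$ has mean at most $n\kappa^2\delta^2$. To see this, condition on $Z$ and $\mathcal F_t$ and use (F).

- Since $H_{jj}=0$, the energy $E_j$ is conditionally independent of $(Hy_U)_j$. Hence $\mathbb EX_1\le\kappa\,\mathbb E\sum_{j\in U}(Hy_U)_j^2\le\kappa\delta^2\,\mathbb E[E(U)]\le n\kappa^2\delta^2$.
- We have $\mathbb EX_2\le n\kappa\delta^2\,\mathbb E[E(P)]/t$. Each acquired energy has conditional mean at most $\kappa$ just before its acquisition, so $\mathbb E[E(P)]\le t\kappa$.
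- For $X_3$, the bound follows from the definition of $\kappa$.

Applying Cauchy–Schwarz once more, and using $\delta(2n)\le2\delta(n)$ and $n\le N_t$, we obtain
$$\mathbb E[Q(U)-Q(T^c)]\le6\kappa\,\delta(2n)\sqrt{nD_t}\le12\kappa\,\delta(N_t)\sqrt{D_tN_t}.\qquad∎$$

## D Additional Examples

These examples explain the form of $C'$. They are not used in the proofs.

### D.1 Dependence on the Energy Scale

Fix $\sigma$ and $p$. Take $W=(1,\dots,1)$, $C=p_{\rm eff}=1$, $M=1$, $\beta_j=0$, $\eta_j=j/d$ and $t=1$. For either $\theta$, the oracle takes the largest $x_j$, and the test-time policy takes an index $b$ independent of $x$. For any $b'\ne b$, the loss gap is at least $(x_{b'}-x_b)_+\sum_{j\ne b,b'}x_j$.

Thus $\mathcal R_1$ grows at least linearly in $d$, while the first term of (1) is $O(d^{1/p})$. Fix $d$ so large that their difference is positive. Replacing $W$ by $rW$ multiplies this difference by $r^2$ and leaves $D_t$, $C$ and $p_{\rm eff}$ unchanged. So $C'$ must grow at least like $r^2$, as $\kappa$ does.

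### D.2 Failure of Part (b) for the True-Loss Policies

Let $\theta=1$, $n\ge3$, $d=3n$ and $t=n$. Split the views into a small block of size $n$ and a large block of size $2n$. In a block of size $r$, let the columns be unit vectors with pairwise inner product $-1/(r-1)$, so that they sum to zero. Make the two blocks orthogonal. Assumption 3.5 then holds with $C=1$ and $p_{\rm eff}=n-1$.

Let $Z$ be uniform on $\{1,-2\}$ and let $\eta_j=j\epsilon^2$. Take $\beta_j=-\epsilon$ on the small block and $\beta_j=\epsilon$ on the large one. First omit the noise, and let $\epsilon>0$ be small in terms of $n$.

- At the first step, $\mathcal L(\{j\})=1+2\beta_jZ+O(\epsilon^2)$. The test-time policy enters the large block because $\mathbb EZ<0$. The oracle enters the small block exactly when $Z=1$.
- After $i\ge1$ acquisitions from a block of size $r$, staying there adds $1-2i/(r-1)+O(\epsilon)$ to the loss in either state. Switching adds $1+O(\epsilon)$. Both policies therefore stay in their blocks.
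- The final loss is $O(\epsilon)$ in the small block and $n^2/(2n-1)+O(\epsilon)$ in the large one. Hence $\mathcal R_t>n/4$.

Fix such an $\epsilon$, small enough that $\gamma>0$. Choose $\lambda\in(0,1)$ with $C_\lambda\le2$, and choose $p$ with $(3n^2)^{1/p}\le2$. Now restore the noise and let $\sigma\to0$. The preferences between blocks are strict, so they persist with probability tending to one, and the expected losses converge by dominated convergence. Also $\rho_\star\to1$, and $\rho_\lambda\to0$ because the two laws of each view concentrate at different points.

For small $\epsilon$ and $\sigma$ we thus have $\mathcal R_t>n/4$, $D_t\le3$, $\kappa\le2$ and $M_j^{1/p}\le2$. The right side of (1) is at most $12+O(C'\sqrt n)$. So $C'$ must grow at least like $\sqrt n$, although $C=1$ and $\kappa$ can be taken arbitrarily close to $1$.

In this example the two policies disagree on at least $n/3$ views on average. The mismatch bound in Lemma 3.3 of Jain et al., which §C.5 recovers for $\theta=0$, therefore does not extend to $\theta=1$. This is why §C.4 bounds the cost of confident deviations from $S$ rather than their number.
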